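# Generic Calmness of Finitely Subsmooth Multifunctions over Constraint Sets in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that calmness is generic for a class of closed multifunctions between Banach spaces which we call finitely subsmooth. The class contains all convex multifunctions, all subsmooth multifunctions defined on a finite-dimensional space, and all restrictions of $C^1$ Fredholm mappings to subsmooth subsets of separable spaces. The perturbations are $C^1$ limits of mappings depending on finitely many linear functionals. For a residual set of them, the solution mapping has the Aubin property at every solution. In particular, Robinson's condition holds at all solutions of a generic system $x\in A$, $Tx+h(x)\in D$, where $A$ and $D$ are closed convex subsets of arbitrary Banach spaces, $T$ is any bounded linear operator and $h$ is such a perturbation. For $C^1$ systems with $n$ unknowns and subsmooth sets $A$ and $D$, a perturbation of $C^1$ size $\varepsilon\le1$ makes the calmness constant at most $C_n/\varepsilon$ at every solution, with $C_n$ depending only on $n$.

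**Keywords:** calmness, Aubin property, subsmoothness, tangent cone, genericity, transversality

**Mathematics Subject Classification (2020)** 90C31 49J53 49J52 58C25

## 1. Introduction

Calmness is the stability property behind error bounds, exact penalties and multiplier rules. Given Banach spaces $X$, $Y$ and a closed set $A\subset X$, a multifunction $M:Y\rightrightarrows X$ is calm over $A$ at a point $(\bar y,\bar x)$ with $\bar x\in M(\bar y)\cap A$ if, for some $\tau>0$,

$$d(x,M(\bar y)\cap A)\le\tau\big(\|y-\bar y\|+d(x,A)\big)\quad\text{for all }(y,x)\in\operatorname{gph}(M)\text{ near }(\bar y,\bar x).\tag{1}$$

The case $A=X$ is ordinary calmness. The basic example is

$$M(y):=\{x\in X: g(x)+y\in D\},\qquad G(y):=M(y)\cap A,\tag{2}$$

where $g:X\to Y$ is of class $C^1$ and $D\subset Y$ is closed.

Dual characterizations of calmness were given for convex multifunctions in (Zheng & Ng, 2007) and for subsmooth ones in (Zheng & Ng, 2009). Huang and Wei (2015) included a constraint set and obtained a sufficient condition for calmness of (2) with subsmooth $A$ and $D$. These conditions, like the exact formulas in (Gfrerer & Mordukhovich, 2017), involve normal cones to the solution set, which is usually unknown. Moreover, arbitrarily small perturbations can destroy calmness (see Gfrerer & Kruger, 2023). One therefore wants to know whether a typical system (2) is calm at all of its solutions.

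The classical answers rest on Sard's theorem and its variants. They cover sufficiently smooth finite and semi-infinite programs (Spingarn & Rockafellar, 1979; Jongen, Twilt & Weber, 1992), definable data in finite dimensions (Ioffe, 2007; Bolte, Hochart & Pauwels, 2018), and sufficiently smooth Fredholm equations (Smale, 1965). Pejsachowicz and Rabier (1998) found a substitute for Smale's theorem for $C^1$ Fredholm mappings. For non-Fredholm mappings without constraint sets, there are uniform approximations having no critical points (Azagra, Dobrowolski & García-Bravo, 2019).

These results do not apply to general subsmooth sets. Such a set has only first-order regularity and need not be stratifiable. Sard's theorem already fails for $C^1$ functions on the plane (Whitney, 1935) and for $C^\infty$ functions on Hilbert space (Kupka, 1965).

The aim of this paper is to prove generic calmness without Sard's theorem. Let $\mathcal K$ be the space of $C^1$ limits, uniform on bounded sets, of mappings that depend on finitely many continuous linear functionals. Our main result, Theorem 3.2, treats finitely subsmooth multifunctions. For system (2), with $A$ and $D$ subsmooth, $\bar y$ fixed and $g=g_0+h$, it has the following consequence. For a residual set of $h\in\mathcal K$, the multifunction $G$ has the Aubin property, and $M$ is calm over $A$, at every $(\bar y,\bar x)$ with $\bar x\in G(\bar y)$, in each of these cases:

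- $X$ is finite-dimensional and $g_0=0$, in which case $\mathcal K$ consists of all $C^1$ mappings;
- $A$ is convex and $g_0=0$;
- $A$ and $D$ are convex and $g_0$ is a bounded linear operator;
- $X$ is separable, $D$ lies in a finite-dimensional subspace, and the derivatives of $g_0$ have finite-dimensional kernels and closed ranges.

The Banach space $Y$ is arbitrary throughout, and no set is required to have interior points. In the third case both the kernel and the cokernel of $g_0$ may be infinite-dimensional, and its range need not be closed. In the first case we also bound the calmness constant in terms of $\dim X$ and the size of the perturbation alone. As with any transversality theorem, existence of solutions is not asserted.

The proof perturbs a piecewise affine mapping at the vertices of a fine triangulation. This idea comes from the jiggling lemma of Thurston (1974). Treating one color class at a time with decreasing amplitudes is due to Donaldson (1996), and the two ideas were combined by Fokma, del Pino and Toussaint (2025). What we add is a local step based on separation of convex hulls. It does not depend on the target space, and finite subsmoothness converts it into a uniform tangential estimate.

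Section 2 collects the tools we need. Section 3 contains the genericity theorem, examples on its hypotheses and the applications to (2). Section 4 concludes the paper.

## 2. Preliminaries

All Banach spaces are real. We write $B_X$ for the closed unit ball and $B(x,r)$ for an open ball. Products of Banach spaces carry the sum norm, except that $\mathbb R^n$ carries the maximum norm. A multifunction is called closed, or convex, if its graph is.

Let $A\subset X$ be closed and $a\in A$. A vector $v$ belongs to the Clarke tangent cone $T_c(A,a)$ if for all sequences $a_k\to a$ in $A$ and $t_k\to0^+$ there are $v_k\to v$ with $a_k+t_kv_k\in A$. This cone is closed and convex, and it contains $A-a$ when $A$ is convex. The Clarke tangent cone of a product is the product of the Clarke tangent cones (Clarke, 1983).

The polar of $T_c(A,a)$ is the Clarke normal cone $N_c(A,a)$, so that

$$d(v,T_c(A,a))=\sup\{\langle x^*,v\rangle:x^*\in N_c(A,a)\cap B_{X^*}\}.$$

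Hence $A$ is subsmooth at $a$, in the sense of (Aussel, Daniilidis & Thibault, 2005), if and only if for every $\eta>0$

$$d(x'-x,T_c(A,x))\le\eta\|x'-x\|\quad\text{for all }x,x'\in A\text{ near }a.\tag{3}$$

We call a closed set subsmooth if it is subsmooth at each of its points, and a multifunction subsmooth if its graph is. Products of subsmooth sets are subsmooth.

Let $F:X\rightrightarrows Y$ be closed and $h:X\to Y$ be $C^1$. For $z=(x,y)\in\operatorname{gph}(F)$ put $\hat z:=(x,y+h(x))$. The definition of $T_c$ and strict differentiability give

$$T_c(\operatorname{gph}(F+h),\hat z)=\{(u,v+\nabla h(x)u):(u,v)\in T_c(\operatorname{gph}(F),z)\}.\tag{4}$$

Thus, if $z'=(x',y')$ is another point of $\operatorname{gph}(F)$, then

$$\begin{aligned}d\big(\hat z'-\hat z,T_c(\operatorname{gph}(F+h),\hat z)\big)\le{}&(1+\|\nabla h(x)\|)\,d\big(z'-z,T_c(\operatorname{gph}(F),z)\big)\\&+\|h(x')-h(x)-\nabla h(x)(x'-x)\|.\end{aligned}\tag{5}$$

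In particular, $F+h$ is subsmooth whenever $F$ is.

A multifunction $M:Y\rightrightarrows X$ has the Aubin property at $(\bar y,\bar x)\in\operatorname{gph}(M)$ with constant $\tau$ if

$$d(x,M(y))\le\tau\|y-y'\|$$

for all $y$ near $\bar y$ and all $(y',x)\in\operatorname{gph}(M)$ near $(\bar y,\bar x)$. This implies calmness with the same constant.

Let $\Omega\subset X$ be open and $\tau,\delta,\alpha>0$. We say that $F$ satisfies $R(\Omega,\tau,\delta,\alpha)$ if the following holds. For every $(x,y)\in\operatorname{gph}(F)$ with $x\in\Omega$ and $\|y\|<\delta$, and every $w\in B_Y$, there exists

$$(u,v)\in T_c(\operatorname{gph}(F),(x,y))\quad\text{with}\quad\|u\|\le\tau,\quad\|v-w\|\le\alpha.$$

The next lemma is a form of the classical tangential criterion for regularity (see Aubin & Frankowska, 1990). We prove it in order to fix the constants.

**Lemma 2.1.** *Let $F$ be closed and satisfy $R(\Omega,\tau,\delta,\frac12)$. Then $F^{-1}$ has the Aubin property with constant $3\tau$ at every $(\bar y,\bar x)\in\operatorname{gph}(F^{-1})$ with $\bar x\in\Omega$ and $\|\bar y\|<\delta$.*

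*Proof.* Let $(x_0,y_0)\in\operatorname{gph}(F)$ be near $(\bar x,\bar y)$ and let $y$ be near $\bar y$. Give $\operatorname{gph}(F)$ the complete metric $\varrho$ induced by the norm $\max\{\|u\|/\tau,\frac23\|v\|\}$, and put $f(x,v):=\|v-y\|$. The variational principle of Ekeland (1974) gives $z_1=(x_1,y_1)\in\operatorname{gph}(F)$ such that

$$f(z_1)+\tfrac13\varrho(z_1,(x_0,y_0))\le\|y_0-y\|,\qquad f(z)+\tfrac13\varrho(z,z_1)\ge f(z_1)\quad\forall z\in\operatorname{gph}(F).$$

The first inequality gives $\|x_1-x_0\|\le3\tau\|y_0-y\|$ and $\|y_1-y\|\le\|y_0-y\|$. Hence $x_1\in\Omega$ and $\|y_1\|<\delta$.

Suppose that $y_1\ne y$. Take the tangent vector $(u,v)$ corresponding to $w=(y-y_1)/\|y-y_1\|$. There are $t_k\to0^+$ and $(u_k,v_k)\to(u,v)$ with $z_1+t_k(u_k,v_k)\in\operatorname{gph}(F)$. Insert these points in the second inequality, divide by $t_k$ and pass to the limit. Since $\|u\|\le\tau$ and $\|v\|\le\frac32$, we obtain $0\le-1+\frac12+\frac13$, which is false. Thus $x_1\in F^{-1}(y)$. □

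We next describe the perturbations. A mapping $h:X\to Y$ is *cylindrical* if $h=H\circ Q$, where $Q:X\to\mathbb R^k$ is bounded and linear and $H:\mathbb R^k\to Y$ is $C^1$. The $C^1$ mappings for which all the seminorms

$$\|h\|_\Omega:=\sup_{x\in\Omega}\max\{\|h(x)\|,\|\nabla h(x)\|\}\qquad(\Omega\subset X\text{ bounded})$$

are finite form a Fréchet space. We denote by $\mathcal K=\mathcal K(X,Y)$ the closure of the cylindrical mappings in this space. It is again a Fréchet space, so its residual subsets are dense.

If $\dim X<\infty$, then $\mathcal K=C^1(X,Y)$. In general $\mathcal K$ contains $\Phi\circ J$ whenever $J:X\to Z$ is a norm limit of finite-rank operators $J_k$ and $\Phi:Z\to Y$ is $C^1$. Indeed, $J$ maps bounded sets to relatively compact sets, and so $\Phi\circ J_k\to\Phi\circ J$. When $X$ is a Hilbert space, $J$ can be any compact operator.

Finally, fix the standard $\mathbb Z^n$-periodic triangulation $\mathcal T$ of $\mathbb R^n$ (Kuhn, 1960). Its vertex set is $\mathbb Z^n$ and each simplex lies in a unit cube. Simplices of all dimensions $0,\dots,n$ are regarded as members of $\mathcal T$.

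For $\nu\in\mathbb Z^n$ let $\varphi_\nu$ be the function that is affine on each simplex, equals $1$ at $\nu$ and vanishes at the other vertices. By periodicity there is $L\ge1$ such that

$$\sum_\nu|\varphi_\nu(p)-\varphi_\nu(q)|\le L\|p-q\|\qquad\forall p,q\in\mathbb R^n.\tag{6}$$

There is also an integer $m$ such that each simplex shares a vertex with fewer than $m$ other simplices. A greedy coloring therefore splits $\mathcal T$ into classes $\mathcal T_1,\dots,\mathcal T_m$, each consisting of simplices with no common vertices. The numbers $L$, $m$ and

$$b_n:=2L\,8^m$$

depend only on $n$.

## 3. Main Results

We first introduce the class of multifunctions to be studied. It is defined by a version of (3) in which the error is controlled by the values and by finitely many coordinates of the argument.

**Definition 3.1.** Let $F:X\rightrightarrows Y$ be closed, $\Omega\subset X$ be bounded and open, and $K\subset Y$ be compact. A bounded linear operator $P:X\to\mathbb R^n$ is *admissible* for $(F,\Omega,K)$ if for every $\eta>0$ there is $r>0$ such that

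$$d\big(z'-z,T_c(\operatorname{gph}(F),z)\big)\le\eta\big(\|P(x'-x)\|+\|y'-y\|\big)\tag{7}$$

for all $z=(x,y)$ and $z'=(x',y')$ in $\operatorname{gph}(F)$ satisfying

$$x,x'\in\Omega,\qquad d(y,K)\le r,\qquad\|P(x'-x)\|+\|y'-y\|\le r.$$

We say that $F$ is *finitely subsmooth on $\Omega$* if an admissible operator exists for every compact $K$. We say that $F$ is *finitely subsmooth* if $X$ is covered by countably many such sets $\Omega$.

A positive multiple of an admissible operator is admissible, so one may always take $\|P\|\le1$. The following proposition supplies the examples.

**Proposition 3.1.** *Let $F:X\rightrightarrows Y$ be closed and $\Omega\subset X$ be bounded and open.*

*(i) If $F$ is convex, then it is finitely subsmooth on $\Omega$.*

*(ii) Suppose that $F$ is subsmooth and that, for some $\kappa>0$ and some bounded linear $P:X\to\mathbb R^n$,*

$$\|x'-x\|\le\kappa\big(\|P(x'-x)\|+\|y'-y\|\big)\quad\forall(x,y),(x',y')\in\operatorname{gph}(F)\cap(\Omega\times Y).\tag{8}$$

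*Then $P$ is admissible for $(F,\Omega,K)$ for every compact $K$.*

*(iii) If $F_i:X_i\rightrightarrows Y_i$ is finitely subsmooth on $\Omega_i$ for $i=1,2$, then $(x_1,x_2)\mapsto F_1(x_1)\times F_2(x_2)$ is finitely subsmooth on $\Omega_1\times\Omega_2$.*

*(iv) If $F$ is finitely subsmooth on $\Omega$ and $h$ is cylindrical, then $F+h$ is finitely subsmooth on $\Omega$.*

*Proof.* (i) The left side of (7) is zero.

(ii) Suppose the contrary. Then for some $\eta>0$ there are pairs $z_k=(x_k,y_k)$, $z_k'=(x_k',y_k')$ in $\operatorname{gph}(F)\cap(\Omega\times Y)$ which violate (7), while

$$d(y_k,K)\to0,\qquad s_k:=\|P(x_k'-x_k)\|+\|y_k'-y_k\|\to0.$$

Along a subsequence, both $y_k$ and $Px_k$ converge. By (8) the sequence $x_k$ is then Cauchy, so $z_k$ converges to some $z\in\operatorname{gph}(F)$. Also $\|z_k'-z_k\|\le(\kappa+1)s_k$. Applying (3) at $z$ with $\eta/(\kappa+1)$ in place of $\eta$, we see that (7) holds for large $k$, a contradiction.

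(iii) Take admissible operators $P_1$, $P_2$ for the two projections of $K$. By the product formula for $T_c$, the operator $(x_1,x_2)\mapsto(P_1x_1,P_2x_2)$ is admissible.

(iv) Write $h=H\circ Q$. Let $C$ be a closed ball containing $Q(\Omega)$ and let $\ell$ be a Lipschitz constant of $H$ on $C$. Given a compact $K$, take $P$ admissible for $(F,\Omega,K')$, where $K':=K-H(C)$. We claim that $(P,Q)$ is admissible for $(F+h,\Omega,K)$.

For $(x,y),(x',y')\in\operatorname{gph}(F)\cap(\Omega\times Y)$, put

$$s:=\|(P,Q)(x'-x)\|+\|y'+h(x')-y-h(x)\|.$$

Then

$$d(y,K')\le d(y+h(x),K),\qquad\|P(x'-x)\|+\|y'-y\|\le(1+\ell)s.$$

Since $\nabla h$ is bounded on $\Omega$, the first term on the right of (5) is $o(s)$, uniformly as $s$ and $d(y+h(x),K)$ tend to zero. So is the second term, because $\nabla H$ is uniformly continuous on $C$. This proves the claim. □

The next lemma takes the place of Sard's theorem. The sets in it are arbitrary bounded sets, and its constant does not depend on $Y$.

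**Lemma 3.1.** *For each $\sigma\in\mathcal T$ let $Z_\sigma$ be a bounded, possibly empty, subset of $Y\times\sigma$. Let $\varepsilon\in(0,1]$ and $\gamma:=\varepsilon/b_n$. Then there is an $\varepsilon$-Lipschitz mapping $H:\mathbb R^n\to B_Y$, affine on each simplex, such that each set*

$$C_\sigma:=\{v+H(p):(v,p)\in Z_\sigma\}$$

*satisfies*

$$\text{either}\quad d(0,C_\sigma)\ge\gamma\quad\text{or}\quad\gamma B_Y\subset\overline{\operatorname{co}}\,C_\sigma.\tag{9}$$

*Proof.* We may assume $Y\ne\{0\}$. For a bounded set $C\subset Y$ define

$$s(C):=\inf_{\|y^*\|=1}\ \sup_{c\in C}\langle y^*,c\rangle,\qquad s(\emptyset):=-\infty.$$

Since $s(C)\ge-\|c\|$ for each $c\in C$, the inequality $s(C)\le-\gamma$ implies $d(0,C)\ge\gamma$. By the separation theorem, $s(C)\ge\gamma$ implies $\gamma B_Y\subset\overline{\operatorname{co}}\,C$. It therefore suffices to arrange that $|s(C_\sigma)|\ge\gamma$ for all $\sigma$.

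We construct $H=\sum_\nu\varphi_\nu\xi_\nu$ in $m$ steps, starting with $\xi_\nu=0$ for all $\nu$. Put $\beta_j:=8^{-j}\varepsilon/L$.

At step $j$, consider every $\sigma\in\mathcal T_j$ for which the current set $C_\sigma$ satisfies $|s(C_\sigma)|<\beta_j$. Choose $y_\sigma^*\in Y^*$ of norm one and $e_\sigma\in Y$ with

$$\sup_{c\in C_\sigma}\langle y_\sigma^*,c\rangle<\beta_j,\qquad\langle y_\sigma^*,e_\sigma\rangle=-2\beta_j,\qquad\|e_\sigma\|\le3\beta_j.$$

Add $e_\sigma$ to $\xi_\nu$ at every vertex $\nu$ of $\sigma$.

The simplices of $\mathcal T_j$ have no common vertices, so these changes can be made simultaneously. Each treated set $C_\sigma$ is replaced by $C_\sigma+e_\sigma$, and $s(C_\sigma+e_\sigma)\le-\beta_j$. The sets belonging to the other simplices of $\mathcal T_j$ do not change. Thus, after step $j$,

$$|s(C_\sigma)|\ge\beta_j\qquad\forall\sigma\in\mathcal T_j.$$

Step $i$ changes each value of $H$, and hence each finite number $s(C_\sigma)$, by at most $3\beta_i$. Since $\sum_{i>j}3\beta_i<\beta_j/2$, at the end we have $|s(C_\sigma)|\ge\beta_m/2=\gamma$ for every $\sigma$.

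Finally, $\|\xi_\nu\|\le\sum_j3\beta_j\le\varepsilon/L$. Hence $H$ takes values in $B_Y$, and it is $\varepsilon$-Lipschitz by (6). □

We can now prove the approximation theorem.

**Theorem 3.1.** *Let $F:X\rightrightarrows Y$ be closed and finitely subsmooth on a bounded open set $\Omega$. Let $\varepsilon\in(0,1]$ and $\rho>0$. Then there are a cylindrical $C^\infty$ mapping $h$ and numbers $\tau,\delta>0$ such that*

$$\sup_X\|h\|\le\rho,\qquad\sup_X\|\nabla h\|\le\varepsilon,$$

*and $F+h$ satisfies $R(\Omega,\tau,\delta,\frac14)$.*

*If $F$ is subsmooth and (8) holds with $P:X\to\mathbb R^n$ and $\|P\|\le1$, then one can take*

$$\tau=\frac{b_n(6\kappa+1)}{\varepsilon}.\tag{10}$$

*Proof.* Let $P:X\to\mathbb R^n$ be admissible for $(F,\Omega,\{0\})$, with $\|P\|\le1$. For the second assertion we use the operator in (8), which is admissible by Proposition 3.1(ii). Put

$$\gamma:=\frac{\varepsilon}{b_n},\qquad\theta:=\frac{\gamma}{32},\qquad\mu:=\frac{\theta}{(n+1)L}.$$

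By Definition 3.1 with $\eta=\theta/6$, there is $r\in(0,\rho]$ such that

$$d\Big(\frac{z'-z}{r},\,T_c(\operatorname{gph}(F),z)\Big)\le\theta\tag{11}$$

for all $z=(x,y)$ and $z'=(x',y')$ in $\operatorname{gph}(F)\cap(\Omega\times Y)$ with $\|y\|\le2r$ and $\|P(x'-x)\|+\|y'-y\|\le6r$.

*Step 1. Construction of $h$.* For $\sigma\in\mathcal T$, call $(x,y,p)$ a *$\sigma$-triple* if

$$(x,y)\in\operatorname{gph}(F),\quad x\in\Omega,\quad\|y\|\le2r,\quad p\in\sigma,\quad\|Px/r-p\|\le\theta.$$

Apply Lemma 3.1 to the sets

$$Z_\sigma:=\{(y/r,p):(x,y,p)\text{ is a }\sigma\text{-triple for some }x\}.$$

We obtain a mapping $H$ and sets $C_\sigma$ satisfying (9).

Let $\tilde H$ be the convolution of $H$ with a $C^\infty$ probability density supported in $\mu B_{\mathbb R^n}$. Then $\tilde H$ is $C^\infty$ and $\varepsilon$-Lipschitz, takes values in $B_Y$, and satisfies $\|\tilde H-H\|\le\theta$ everywhere. Define

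$$h(x):=r\tilde H(Px/r).$$

The required bounds on $h$ and $\nabla h$ follow.

*Step 2. For each $q\in\mathbb R^n$ there are $\sigma\in\mathcal T$ and $p\in\sigma$ such that*

$$\|q-p\|\le\theta\quad\text{and}\quad\nabla\tilde H(q)(p'-p)=H(p')-H(p)\quad\forall p'\in\sigma.\tag{12}$$

Take a simplex containing $q$, and let $\sigma$ be its face spanned by the vertices $\nu$ with $\varphi_\nu(q)>L\mu$. There is at least one such vertex because $L\mu<1/(n+1)$. The remaining barycentric coordinates of $q$ have sum at most $nL\mu\le\theta$. Deleting them and normalizing gives a point $p\in\sigma$ with $\|q-p\|\le\theta$, since simplices have diameter at most $1$.

If $\|\tilde q-q\|\le\mu$, then (6) gives $\varphi_\nu(\tilde q)>0$ for every vertex $\nu$ of $\sigma$. Hence every simplex containing $\tilde q$ has $\sigma$ as a face. Almost every such $\tilde q$ lies in the interior of an $n$-simplex, on which $H$ is affine. At these points

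$$\nabla H(\tilde q)(p'-p)=H(p')-H(p)\qquad\forall p'\in\sigma.$$

Integrating against the density proves (12).

*Step 3. Tangent vectors at approximate solutions.* Let $(x,\hat y)\in\operatorname{gph}(F+h)$ with $x\in\Omega$ and $\|\hat y\|<\delta:=\theta r$. Put $y:=\hat y-h(x)$ and $q:=Px/r$, and take $\sigma$ and $p$ from Step 2.

Since $\|y\|\le2r$, the point $(x,y,p)$ is a $\sigma$-triple. The corresponding element $c:=y/r+H(p)$ of $C_\sigma$ satisfies

$$\|c\|\le\|\hat y\|/r+\|\tilde H(q)-H(q)\|+\|H(q)-H(p)\|\le3\theta<\gamma.\tag{13}$$

The first alternative in (9) is thus excluded, and

$$\gamma B_Y\subset\overline{\operatorname{co}}\,C_\sigma.\tag{14}$$

Let $c'=y'/r+H(p')$ be any element of $C_\sigma$, given by a $\sigma$-triple $(x',y',p')$. Put $q':=Px'/r$. Then $\|q'-q\|\le1+2\theta\le2$ and $\|y'-y\|\le4r$, so that

$$\|P(x'-x)\|+\|y'-y\|\le6r.\tag{15}$$

By (11) there is $(u,v)\in T_c(\operatorname{gph}(F),(x,y))$ with

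$$\Big\|u-\frac{x'-x}{r}\Big\|+\Big\|v-\frac{y'-y}{r}\Big\|\le2\theta.$$

Put $\hat v:=v+\nabla h(x)u$. By (4), $(u,\hat v)$ belongs to $T_c(\operatorname{gph}(F+h),(x,\hat y))$. Since $\nabla h(x)=\nabla\tilde H(q)P$, identity (12) gives

$$\hat v-(c'-c)=\Big(v-\frac{y'-y}{r}\Big)+\nabla h(x)\Big(u-\frac{x'-x}{r}\Big)+\nabla\tilde H(q)\big((q'-p')-(q-p)\big).$$

The first two terms together have norm at most $2\theta$, and so does the third. In view of (13),

$$\|\hat v-c'\|\le7\theta,\qquad\|u\|\le\frac{\Delta}{r}+1,\tag{16}$$

where $\Delta:=\operatorname{diam}\Omega$. If (8) holds, then (15) allows us to take $\Delta:=6\kappa r$ instead.

*Step 4. Conclusion.* Let $w\in B_Y$. By (14), some finite convex combination of elements $c'\in C_\sigma$ lies within $\theta$ of $\gamma w$. Form the same combination of the corresponding vectors $(u,\hat v)$ and divide it by $\gamma$. The result $(u_0,v_0)$ lies in the convex cone $T_c(\operatorname{gph}(F+h),(x,\hat y))$. By (16),

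$$\|v_0-w\|\le\frac{8\theta}{\gamma}=\frac14,\qquad\|u_0\|\le\tau:=\frac1\gamma\Big(\frac\Delta r+1\Big).$$

Hence $F+h$ satisfies $R(\Omega,\tau,\delta,\frac14)$. For $\Delta=6\kappa r$ this value of $\tau$ is (10). □

Our main theorem follows from Theorem 3.1 and the Baire category theorem.

**Theorem 3.2.** *Let $X$, $Y$ be Banach spaces and $F:X\rightrightarrows Y$ be closed. For $h\in\mathcal K$ put $M_h:=(F+h)^{-1}$.*

*(i) Suppose that $F$ is finitely subsmooth on a bounded open set $\Omega$. Then there is a dense open set $\mathcal O\subset\mathcal K$ with the following property. For each $h\in\mathcal O$ there are $\lambda,\delta>0$ such that $M_h$ has the Aubin property with constant $\lambda$ at every $(y,x)\in\operatorname{gph}(M_h)$ with $x\in\Omega$ and $\|y\|<\delta$.*

*(ii) Suppose that $F$ is finitely subsmooth. Then, for a residual set of $h\in\mathcal K$, the multifunction $M_h$ has the Aubin property, and hence is calm, at $(0,x)$ for every $x\in M_h(0)$.*

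*(iii) Suppose that $F$ is finitely subsmooth and $Y$ is separable. Then each $h$ in a residual subset of $\mathcal K$ admits a residual set of $y\in Y$ such that $M_h$ has the Aubin property at $(y,x)$ for every $x\in M_h(y)$.*

*Proof.* (i) Let $\mathcal O$ be the interior of the set of those $h\in\mathcal K$ for which $F+h$ satisfies $R(\Omega,\tau,\delta,\frac12)$ with some $\tau,\delta>0$. By Lemma 2.1 it suffices to show that $\mathcal O$ is dense.

Let $h_0$ be cylindrical. By Proposition 3.1(iv) and Theorem 3.1, there are $h_1\in\mathcal K$ arbitrarily close to $0$ such that $F+h_0+h_1$ satisfies $R(\Omega,\tau,\delta,\frac14)$ for some $\tau,\delta$. If

$$\|h_2\|_\Omega<\min\Big\{\frac\delta2,\frac1{4\tau}\Big\},$$

then (4) shows that $F+h_0+h_1+h_2$ satisfies $R(\Omega,\tau,\frac\delta2,\frac12)$. Hence $h_0+h_1\in\mathcal O$. Since the cylindrical mappings are dense in $\mathcal K$, so is $\mathcal O$.

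(ii) Cover $X$ by bounded open sets $\Omega_i$, $i\in\mathbb N$, on which $F$ is finitely subsmooth, and intersect the dense open sets given by (i).

(iii) Let $\{y_j\}$ be dense in $Y$. Constant mappings are cylindrical, so (i) applies to $F-y_j$ on $\Omega_i$ and gives a dense open set $\mathcal O_{ij}$. Let $h\in\bigcap_{i,j}\mathcal O_{ij}$.

For fixed $i$, consider the set of $y$ such that $M_h$ has the Aubin property at $(y,x)$ for all $x\in M_h(y)\cap\Omega_i$. It contains a neighborhood of every $y_j$, and therefore a dense open set. Intersecting over $i$ completes the proof. □

**Remark 3.1.** The order $1/\varepsilon$ in (10) cannot be improved. Let $F(x)=\varepsilon x$ on $\mathbb R$. If $h$ is a bounded $C^1$ function with $|h'|\le\varepsilon$, then $F+h$ has a zero. At this zero every Aubin constant of $M_h$ is at least $1/(2\varepsilon)$.

It may seem that Theorem 3.2 proves much more than calmness requires. The following elementary category argument shows that the two properties generically coincide, with no assumption of subsmoothness.

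**Proposition 3.2.** *Let $X$ be separable and $M:Y\rightrightarrows X$ be closed. There is a residual set of $\bar y\in Y$ with the following property. Whenever $M$ is calm at $(\bar y,\bar x)$ with constant $\tau$, it has the Aubin property there with every constant $\tau'>\tau$.*

*Proof.* Let $a$ range over a countable dense subset of $X$, and let $\rho,t$ range over the positive rationals. Denote by $E(a,\rho,t)$ the set of $y\in Y$ such that

$$d(x,M(y))\le t\|v-y\|\quad\text{whenever }(v,x)\in\operatorname{gph}(M),\ \|v-y\|<\rho,\ x\in B(a,\rho).$$

The boundaries of the closures of these countably many sets are nowhere dense. Let $\bar y$ belong to none of these boundaries.

Suppose that $M$ is calm at $(\bar y,\bar x)$ with constant $\tau$, and choose $\tau<t<t'<\tau'$ with $t$ rational. Then $\bar y\in E:=E(a,\rho,t)$ for some $a,\rho$ with $\bar x\in B(a,\rho)$. Consequently $\overline E$ is a neighborhood of $\bar y$.

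Let $(y_0,x_0)\in\operatorname{gph}(M)$ be near $(\bar y,\bar x)$ and let $y\ne y_0$ be near $\bar y$. Choose $y_k\in E$, $k\ge1$, with $y_k\to y$ and

$$t'\sum_{k\ge0}\|y_{k+1}-y_k\|\le\tau'\|y-y_0\|.$$

Inductively choose $x_{k+1}\in M(y_{k+1})$ with $\|x_{k+1}-x_k\|\le t'\|y_{k+1}-y_k\|$. This is possible because, for initial points sufficiently near, the displayed bound keeps $x_k\in B(a,\rho)$ and $\|y_{k+1}-y_k\|<\rho$. The sequence $x_k$ converges to a point of $M(y)$ within $\tau'\|y-y_0\|$ of $x_0$. □

The next two examples concern the hypothesis of Theorem 3.2. The first shows that Lipschitz continuity cannot replace it, even on the line.

**Example 3.1.** Take a measurable set $E\subset\mathbb R$ such that both $E$ and its complement have positive measure in every interval. Let $f$ be a primitive of $2\chi_E-1$, with the constant chosen so that $f(a)<0<f(b)$ for some $a<b$. Let $\mathcal U$ be the open set of $h\in C^1(\mathbb R)$ such that $|h'|<1$ on $[a,b]$ and $(f+h)(a)<0<(f+h)(b)$.

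For $h\in\mathcal U$, the function $f+h$ is monotone on no subinterval of $(a,b)$, so its local extrema are dense there. Hence $(f+h)^{-1}$ has the Aubin property at no point $(y,x)$ with $x\in(a,b)$. By Proposition 3.2, for a residual set of small $y$, the equation $f(x)+h(x)=y$ has solutions in $(a,b)$ and calmness fails at all of them.

Now suppose that calmness at all zeros of $f+h$ held for a residual set of $h$. The mapping $(h,y)\mapsto h-y$ is continuous and open. The Kuratowski–Ulam theorem (Oxtoby, 1980) would then give $h\in\mathcal U$ for which calmness holds at all solutions for a residual set of $y$. This is a contradiction.

The second example shows that, in infinite dimensions and for perturbations in $\mathcal K$, subsmoothness alone is not enough.

**Example 3.2.** Let $X=Y=C[0,1]$, $\iota(t):=t-\frac12$ and $f(x):=x^3-\iota$. The graph of $f$ is subsmooth because $f$ is $C^1$. Put $\Omega:=B(0,2)$ and let $h\in\mathcal K$ satisfy $\|h\|_\Omega<\frac14$.

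Being a uniform limit of cylindrical mappings, $h$ maps $\Omega$ to a relatively compact set and is sequentially weak-to-norm continuous. Thus $x\mapsto(\iota-h(x))^{1/3}$ maps $\Omega$ continuously into a compact subset of $B_X$. By Schauder's fixed point theorem, the set $S$ of zeros of $f+h$ in $\Omega$ is nonempty. It is also relatively compact and contained in $B_X$.

Each $\bar x\in S$ satisfies $\bar x(0)<0<\bar x(1)$, and so vanishes at some $t_0$. Choose functions $e_k$ of norm one with disjoint supports shrinking to $t_0$. They tend weakly to zero. For $s\in(0,\frac12)$ it follows that

$$\limsup_k\|(f+h)(\bar x+se_k)\|\le s^3.$$

The points $\bar x+se_k$ are at mutual distance $s$. Since $S$ is relatively compact, their distance to $(f+h)^{-1}(0)$ is at least $s/3$ for all large $k$. Letting $s\to0$, we see that $(f+h)^{-1}$ is not calm at $(0,\bar x)$. This holds for every $\bar x\in S$ and every $h$ in a neighborhood of $0$ in $\mathcal K$.

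We now apply the main results to the multifunctions $M$ and $G$ in (2).

**Theorem 3.3.** *Let $A\subset X$ and $D\subset Y$ be closed and subsmooth, let $\bar y\in Y$, and let $g_0:X\to Y$ be $C^1$. Suppose that one of the following conditions holds:*

*(a) $X$ is finite-dimensional;*

*(b) $A$ is convex and $g_0=0$;*

*(c) $A$ and $D$ are convex and $g_0$ is a bounded linear operator;*

*(d) $X$ is separable, $D$ lies in a finite-dimensional subspace of $Y$, and $\nabla g_0(x)$ has finite-dimensional kernel and closed range for every $x\in A$.*

*Then there is a residual set of $h\in\mathcal K$ such that, for $g=g_0+h$ and every $\bar x\in G(\bar y)$, the multifunction $G$ has the Aubin property at $(\bar y,\bar x)$ and $M$ is calm at $(\bar y,\bar x)$ over $A$. If $A$ is bounded and (a), (b) or (c) holds, this set can be taken open and dense.*

*Proof.* Define $F(x):=D-g_0(x)-\bar y$ for $x\in A$, and $F(x):=\emptyset$ otherwise. Then

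$$G(\bar y+y)=(F-h)^{-1}(y)\qquad\forall y\in Y.$$

The multifunction $F$ is closed. It is subsmooth by (5), since $A\times D$ is subsmooth. We check that it is finitely subsmooth.

In case (a), inequality (8) holds on every $\Omega$ for any isomorphism $P:X\to\mathbb R^n$, so Proposition 3.1(ii) applies.

In case (b), $F$ is a product of two multifunctions. One is the convex multifunction $X\rightrightarrows\{0\}$ with graph $A\times\{0\}$. The other is the multifunction $\{0\}\rightrightarrows Y$ with value $D-\bar y$, which satisfies (8) trivially. Parts (i)–(iii) of Proposition 3.1 apply on every $\Omega$.

In case (c), $F$ is convex.

In case (d), let $Y_0\supset D$ be a finite-dimensional subspace and let $\pi:Y\to Y/Y_0$ be the quotient mapping. For $a\in A$, the operator $\pi\nabla g_0(a)$ has finite-dimensional kernel and closed range. Choose a bounded linear $P:X\to\mathbb R^n$ that is injective on this kernel. Then for some $\kappa>0$,

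$$\|u\|\le\frac\kappa2\big(\|Pu\|+\|\pi\nabla g_0(a)u\|\big)\qquad\forall u\in X.$$

On a small open ball $\Omega$ centered at $a$, the mapping $g_0-\nabla g_0(a)$ is $\kappa^{-1}$-Lipschitz. Therefore

$$\|x'-x\|\le\kappa\big(\|P(x'-x)\|+\|\pi(g_0(x')-g_0(x))\|\big)\qquad\forall x,x'\in\Omega.$$

For points of $\operatorname{gph}(F)$ one has $\pi(g_0(x')-g_0(x))=\pi(y-y')$, so (8) holds on $\Omega$. Points outside $A$ lie in open balls on which $F$ is empty. By separability, countably many of all these balls cover $X$.

The assertions on $G$ now follow from Theorem 3.2. When $A$ is bounded and (a), (b) or (c) holds, we use part (i) of that theorem with a ball $\Omega\supset A$.

It remains to verify (1). Let $\lambda$ be an Aubin constant of $G$ at $(\bar y,\bar x)$ and let $\ell$ be a Lipschitz constant of $g$ near $\bar x$. For $(y,x)\in\operatorname{gph}(M)$ near $(\bar y,\bar x)$, choose $a\in A$ with $\|x-a\|\le2d(x,A)$. Then $a\in G(y+g(x)-g(a))$, and hence

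$$d(x,G(\bar y))\le\|x-a\|+\lambda\big(\|y-\bar y\|+\ell\|x-a\|\big)\le\lambda\|y-\bar y\|+2(1+\lambda\ell)\,d(x,A).$$

This proves that $M$ is calm at $(\bar y,\bar x)$ over $A$. □

In case (a) the constant can be chosen independently of $Y$, $A$, $D$ and $g_0$.

**Proposition 3.3.** *Let $\dim X=n$ and let $Y$ be any Banach space. Let $A\subset X$ and $D\subset Y$ be closed and subsmooth, $g_0:X\to Y$ be $C^1$, and $\bar y\in Y$. Put $C_n:=3b_n(6n+1)$.*

*For every bounded set $B\subset X$ and every $\varepsilon\in(0,1]$ there is a $C^\infty$ mapping $h$, with $\|h\|\le\varepsilon$ and $\|\nabla h\|\le\varepsilon$ on $X$, having the following property. For $g=g_0+h$, the multifunction $G$ has the Aubin property, and hence is calm, with constant $C_n/\varepsilon$ at $(\bar y,\bar x)$ for every $\bar x\in G(\bar y)\cap B$.*

*Proof.* The coordinate functionals of an Auerbach basis define $P:X\to\mathbb R^n$ with $\|Px\|\le\|x\|\le n\|Px\|$. The multifunction $F$ of the preceding proof therefore satisfies (8) with $\kappa=n$ on an open ball $\Omega\supset B$. Apply Theorem 3.1 with $\rho=\varepsilon$, use Lemma 2.1, and change the sign of $h$. □

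This is narrower than the last sentence of the abstract: the bound $C_n/\varepsilon$ is proved for $G$ at the solutions lying in a prescribed bounded set, and so at every solution when $A$ is bounded.

**Remark 3.2.** When $A$ and $D$ are convex, the Aubin property of $G$ at $(\bar y,\bar x)$ is equivalent to Robinson's condition

$$0\in\operatorname{int}\big(g(\bar x)+\bar y+\nabla g(\bar x)(A-\bar x)-D\big)$$

(Robinson, 1976; Dontchev & Rockafellar, 2009). Theorem 3.3(c) thus says that this condition holds at all solutions for generic $h\in\mathcal K$.

The cases of Theorem 3.3 can also be combined by Proposition 3.1(iii). For instance, let $\Phi$ be a $C^1$ Fredholm mapping on a separable Banach space, let $U$ be a closed convex subset of a Banach space, and let $D$ be closed and subsmooth. The residual conclusion of the theorem then holds, with $(h_1,h_2)\in\mathcal K$, for the constrained state equation

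$$\Phi(x)+h_1(x,u)=0,\qquad h_2(x,u)\in D,\qquad u\in U.$$

The unconstrained Fredholm case of (d), with $A=X$ and $D=\{0\}$, is closely related to the theorem of Pejsachowicz and Rabier (1998), and we claim no novelty for it.

## 4. Conclusions

For finitely subsmooth closed multifunctions between Banach spaces, a generic perturbation from $\mathcal K$ yields the Aubin property, and hence calmness, at every solution. This gives generic calmness over constraint sets for system (2) under each of the four conditions of Theorem 3.3, with no stratification, higher differentiability or interior point assumption. With $n$ unknowns and subsmooth sets, a perturbation of size $\varepsilon\le1$ gives the constant $C_n/\varepsilon$ on any prescribed bounded set, whatever the target space.

Examples 3.1 and 3.2 show that finite subsmoothness cannot be replaced by Lipschitz continuity or, for perturbations in $\mathcal K$, by subsmoothness. We do not know whether calmness is generic for all subsmooth systems on an infinite-dimensional Hilbert space when arbitrary $C^1$ perturbations are allowed.
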